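# Modulus Retrieval via Structured Modulations near Twice the Nyquist Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**—A time-limited signal of finite energy is multiplied by finitely many bounded modulators, and the Fourier intensities of the products are sampled on a common uniform grid. We construct modulators, given by absolutely convergent series of exponentials, for which a total rate arbitrarily close to twice the Nyquist rate determines every such signal up to a periodic unimodular factor, and hence determines its modulus. Below twice the Nyquist rate, no modulators determine the modulus of every signal. If the modulators are finite sums of exponentials, at least three times the Nyquist rate is necessary. Both lower bounds apply in particular to phase retrieval of all signals.

## I. Introduction

Detectors in diffraction imaging record Fourier intensities and lose the phase. A common remedy is to observe the object through several known masks [1]. The cost of such a scheme is the number of samples it takes.

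For signals in $\mathbb C^N$ this cost is well understood. A generic set of $4N-4$ intensities determines every signal up to a constant phase [2]. An elementary count shows that $3N-2$ are necessary [3], and a topological argument raises this to $4N-O(\log N)$ [4].

Less is known for continuous signals. Real bandlimited functions are determined up to sign by magnitudes sampled above twice the Nyquist rate [5]. For complex time-limited signals, Yang, Pohl and Boche [6], [7] introduced modulators that are finite sums of exponentials. They recover all signals outside an exceptional set at four times the Nyquist rate. Lai, Littmann and Weber [8] reach three times that rate for generic signals, up to a conjugation ambiguity. Wellershoff [9] obtained uniqueness for all signals at a total of four times the Nyquist rate. We know of no published scheme on a uniform grid that determines every complex signal, or even its modulus, at a lower rate. The bounds of [3], [4] do not transfer directly, since an ambiguous pair must now satisfy infinitely many equations.

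This paper keeps the architecture of [6], without an added test signal, and asks how far its rate can be lowered if a guarantee is required for *every* signal. We prove the following.

- For each $K\ge1$ there are $2K+1$ explicit modulators, operating at $2+1/K$ times the Nyquist rate, that determine every finite-energy signal of duration $T$ up to a unimodular factor of period $T/K$.
- Below twice the Nyquist rate, no bounded modulators determine the modulus of every signal. The critical rate for this task is therefore exactly twice the Nyquist rate.
- Finite sums of exponentials, with arbitrary coefficients and complex frequencies, need at least three times the Nyquist rate for the same task.

Sec. II fixes the notation and Sec. III constructs the modulators. Sec. IV proves the reconstruction theorem and the two lower bounds. Sec. V compares the rates and states what remains open.

## II. Sampling of Modulated Signals

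Let $\mathbb T$ be an interval of length $T$. Signals are elements of $\mathcal L^2(\mathbb T)$, extended by zero, with Fourier transform
$$\widehat x(z)=\int x(t)\,e^{itz}\,dt,\qquad z\in\mathbb C .$$
A *sampling system* consists of modulators $p^{(1)},\dots,p^{(M)}\in\mathcal L^\infty(\mathbb T)$ and a spacing $\beta>0$. It produces the samples
$$c^{(m)}_n=\big|\widehat{p^{(m)}x}\,(n\beta)\big|^2,\qquad m=1,\dots,M,\quad n\in\mathbb Z. \tag{1}$$
Its rate is $R=M/\beta$, and the Nyquist rate is $R_{\rm Ny}=T/2\pi$. The system *determines the modulus* if any two signals $x,y$ with the same samples satisfy $|x|=|y|$ almost everywhere. A system that recovers all signals up to a constant phase has this property.

The modulators of [6] are *finite exponential sums*
$$p^{(m)}(t)=\sum_{k}\alpha^{(m)}_k e^{i\lambda_kt},\qquad \alpha_k^{(m)},\lambda_k\in\mathbb C. \tag{2}$$

*Example 1:* Suppose that $\beta$ and all $\lambda_k$ in (2) are integer multiples of $2\pi/T$. On the grid $(2\pi/T)\mathbb Z$, the transforms of $1\pm e^{-2\pi iNt/T}$ vanish except at $0$ and $2\pi N/T$. For a large integer $N$, no sample (1) involves both points. The two signals then have equal samples and different moduli, whatever the rate.

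Shifting or dilating the time axis preserves $R/R_{\rm Ny}$ and the form (2). In constructions and proofs we therefore take $\beta=1$ and $\mathbb T=[0,T]$. We call $I_j=[2\pi j,2\pi(j+1))$ the $j$th *cell*. The periodization $w^{(m)}(s)=\sum_{j\in\mathbb Z}(p^{(m)}x)(s+2\pi j)$ satisfies
$$\widehat{p^{(m)}x}\,(n)=\int_0^{2\pi}w^{(m)}(s)\,e^{ins}\,ds. \tag{3}$$
By Parseval's identity, the samples give its autocorrelation:
$$\frac1{2\pi}\sum_{n\in\mathbb Z}c^{(m)}_ne^{-in\tau}=\int_0^{2\pi}\overline{w^{(m)}(s)}\;w^{(m)}(s+\tau)\,ds. \tag{4}$$

A star denotes the conjugate transpose, and $\|\cdot\|$ is the Euclidean or operator norm. All $O(\cdot)$ estimates are uniform in $s$.

## III. Measurement Design

Fix $K\ge1$ and take $\beta=2\pi K/T$, so that $T=2\pi K$ after normalization. We keep $K$ carriers as in (2), but let their coefficients be $2\pi$-periodic functions:
$$p^{(m)}(t)=\sum_{k=0}^{K-1}a^{(m)}_k(t)\,e^{ikt/K}. \tag{5}$$
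Let $X(s)\in\mathbb C^K$ be the $2\pi$-periodic column vector with entries
$$X_k(s)=\sum_{j\in\mathbb Z}e^{ik(s+2\pi j)/K}\,x(s+2\pi j).$$
Then $w^{(m)}=a^{(m)}X$, where $a^{(m)}$ is the row of coefficients in (5). For $s\in I_0$ we have
$$X(s)=W(s)\,\big(x(s+2\pi j)\big)_{j=0}^{K-1},\qquad W_{kj}(s)=e^{iks/K}e^{2\pi ikj/K}, \tag{6}$$
and $W(s)/\sqrt K$ is unitary.

The method of [6] finds the outer product of each Fourier coefficient of $X$ with itself. We aim instead at the matrix $X(s)X(s)^*$. The coefficients will be chosen so that a signed sum of the autocorrelations (4) vanishes at lag zero. At a sequence of small lags, the remainder will test this matrix against infinitely many different weights.

### A. Choice of the coefficient matrix

Let $q(s)$ be a row vector of length $K$ and $Z(s)$ a $K\times K$ matrix, both continuous and $2\pi$-periodic.

***Condition A:*** *We have $M=2K+1$, and $a^{(1)},\dots,a^{(M)}$ are, in this order, the $K$ rows of $(I+Z)/\sqrt2$, the $K$ rows of $(I-Z)/\sqrt2$, and the row $q$.*

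From the samples we form
$$D(\tau)=\frac1{2\pi}\sum_{n\in\mathbb Z}\Big(\sum_{m=1}^{K}c^{(m)}_n-\sum_{m=K+1}^{2K+1}c^{(m)}_n\Big)e^{-in\tau}.$$
Under Condition A, identity (4) gives
$$D(\tau)=\int_0^{2\pi}X(s)^*\,\Gamma(s,s+\tau)\,X(s+\tau)\,ds \tag{7}$$
with the kernel
$$\Gamma(s,t)=Z(s)^*+Z(t)-q(s)^*q(t). \tag{8}$$

### B. Choice of $q$ and $Z$

Let $\mathcal F$ consist of the functions $(1\pm\cos rs)/2$ and $(1\pm\sin rs)/2$ for $r=0,1,2,\dots$. With $e_j$ the standard unit rows, let $\Xi$ consist of all $e_j$, $(e_j+e_k)/\sqrt2$ and $(e_j+ie_k)/\sqrt2$, where $j<k$.

Choose a sequence $(f_\ell,\xi_\ell)_{\ell\ge1}$ in $\mathcal F\times\Xi$ in which every pair occurs infinitely often and $f_\ell$ has degree at most $\ell$. Put
$$N_\ell=2^{3^\ell},\qquad \varepsilon_\ell=\frac{\ell!}{N_\ell},\qquad \tau_\ell=\frac{\pi}{N_\ell},$$
and define
$$h_\ell(s)=\varepsilon_\ell f_\ell(s)\sin(N_\ell s)\,\xi_\ell,\qquad q_\ell=\sum_{j=1}^{\ell}h_j,\qquad Z_\ell(s)=\int_0^s q_\ell(\sigma)^*q_\ell'(\sigma)\,d\sigma ,$$
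with $q_0=0$ and $Z_0=0$. Pairing an irregular path with its iterated integral in this way is a standard device of rough path theory [10]. No result of that theory is needed here.

***Condition B:*** *We have $q=\lim q_\ell$ and $Z=\lim Z_\ell$.*

***Lemma 1:*** *The limits in Condition B exist uniformly, are $2\pi$-periodic, and have absolutely convergent Fourier series. The kernel (8) satisfies*
$$\varepsilon_\ell^{-2}\,\Gamma(s,s+\tau_\ell)=(1-\cos 2N_\ell s)\,f_\ell(s)^2\,\xi_\ell^*\xi_\ell+O(1/\ell). \tag{9}$$

*Proof:* Since $|f_\ell|\le1$ and $|f_\ell'|\le\ell\le N_\ell$, we have
$$\|h_\ell\|\le\varepsilon_\ell,\qquad \|h_\ell'\|\le2\,\ell!,\qquad \|q_\ell\|\le1,\qquad \|q_{\ell-1}'\|\le4(\ell-1)!. \tag{10}$$
Each $h_\ell$ is a real function times a constant row, so $h_\ell^*h_\ell'=\frac12(h_\ell^*h_\ell)'$ has mean zero. The frequencies of $h_\ell$ lie in $\pm[N_\ell-\ell,N_\ell+\ell]$. These sets are disjoint, so $h_j^*h_\ell'$ also has mean zero for $j\ne\ell$. Hence $Z_\ell$ is a trigonometric polynomial of degree at most $4N_\ell$.

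Since $h_\ell(0)=0$, integration by parts gives
$$Z_\ell-Z_{\ell-1}=q_{\ell-1}^*h_\ell+\tfrac12h_\ell^*h_\ell+\int_0^s\big(h_\ell^*q_{\ell-1}'-(q_{\ell-1}')^*h_\ell\big)\,d\sigma .$$
By (10), both this difference and $h_\ell$ are $O(\ell!\,(\ell-1)!/N_\ell)$. This proves uniform convergence. By the Cauchy–Schwarz inequality, the absolute values of the Fourier coefficients of each entry sum to $O(\ell!^2N_\ell^{-1/2})$. This is summable in $\ell$, which proves absolute convergence.

Let $\Gamma_\ell$ be the kernel (8) formed with $q_\ell$ and $Z_\ell$. Using $N_{\ell+1}=N_\ell^3$, we get
$$\Gamma-\Gamma_\ell=O\big((\ell+1)!\,\ell!/N_\ell^3\big)=O(\varepsilon_\ell^2/\ell). \tag{11}$$
Because $Z_\ell+Z_\ell^*=q_\ell^*q_\ell$,
$$\Gamma_\ell(s,s+\tau_\ell)=\int_s^{s+\tau_\ell}\big(q_\ell(\sigma)-q_\ell(s)\big)^*q_\ell'(\sigma)\,d\sigma .$$
By (10), the variation of $h_\ell$ on this interval is at most $2\pi\varepsilon_\ell$, and that of $q_{\ell-1}$ is at most $4\pi\varepsilon_\ell/\ell$. Replacing $q_\ell$ by $h_\ell$ therefore changes the integral by $O(\varepsilon_\ell^2/\ell)$. The new integral equals $\frac12\Delta^*\Delta$, where
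$$\Delta=h_\ell(s+\tau_\ell)-h_\ell(s)=-2\varepsilon_\ell f_\ell(s)\sin(N_\ell s)\,\xi_\ell+O(\varepsilon_\ell\ell/N_\ell).$$
Together with (11) and $\ell/N_\ell\le1/\ell$, this yields (9). ∎

In the original time scale, the modulators (5) are thus absolutely convergent series in the exponentials $e^{2\pi ikt/T}$, $k\in\mathbb Z$. They differ from (2) only in having infinitely many terms.

## IV. Reconstruction and Rate Bounds – Main Results

Our first result has no exceptional signals. Its proof gives a reconstruction formula that is linear in the intensities.

***Theorem 2:*** *Let $K\ge1$ and $\beta=2\pi K/T$, and let the modulators (5) satisfy Conditions A and B, so that $R=(2+1/K)R_{\rm Ny}$. If $x,y\in\mathcal L^2(\mathbb T)$ have the same samples (1), then $y=\varphi x$ almost everywhere for a measurable function $\varphi$ of period $T/K$ with $|\varphi|=1$. In particular, the system determines the modulus.*

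*Proof:* Fix $(f,\xi)\in\mathcal F\times\Xi$, and let $\ell\to\infty$ through the indices with $(f_\ell,\xi_\ell)=(f,\xi)$. The kernels in (9) are uniformly bounded, and $X(\cdot+\tau_\ell)\to X$ in $\mathcal L^2$. Hence (7) gives
$$\varepsilon_\ell^{-2}D(\tau_\ell)=\int_0^{2\pi}(1-\cos2N_\ell s)\,f(s)^2\,|\xi X(s)|^2\,ds+o(1).$$
By the Riemann–Lebesgue lemma,
$$\int_0^{2\pi}f(s)^2\,|\xi X(s)|^2\,ds=\lim\varepsilon_\ell^{-2}D(\tau_\ell). \tag{12}$$
The right side depends only on the samples.

The functions $\cos rs$ and $\sin rs$ are differences of squares of elements of $\mathcal F$. So (12) gives all Fourier coefficients of the integrable function $|\xi X|^2$, for every $\xi\in\Xi$. Polarization yields $X(s)X(s)^*$ for almost every $s$. By (6), we obtain all products
$$x(s+2\pi j)\,\overline{x(s+2\pi k)},\qquad 0\le j,k<K .$$
Two vectors with the same outer product differ by a unimodular factor. Define $\varphi(s)$ as this factor where $X(s)\neq0$, and as $1$ elsewhere. Its periodic extension has the stated properties. ∎

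Theorem 2 leaves one scalar phase function on a single cell unknown. Four more branches remove it under a mild condition, however large $K$ is. For this we use the two-line argument of [9].

***Lemma 3:*** *A function $w\in\mathcal L^2(I_0)$ is determined up to a constant phase by $|\widehat w|$ on $\frac12\mathbb Z\cup(\frac12\mathbb Z-i)$.*

*Proof:* On each horizontal line, $|\widehat w|^2$ is square integrable with spectrum in $[-2\pi,2\pi]$. The sampling theorem therefore gives $|\widehat w|$ on $\mathbb R$ and on $\mathbb R-i$.

Suppose that $w\ne0$ and $w_1$ have the same data. The meromorphic function $\rho=\widehat{w_1}/\widehat w$ is unimodular on both lines, so reflection in the two lines shows that it has period $2i$. A zero or pole of $\rho$ would give $\widehat{w_1}$ or $\widehat w$ a sequence of zeros $z_0+2i\mathbb Z$. This contradicts the condition $\sum|\operatorname{Im}z|/(1+|z|^2)<\infty$ on the zeros of a nonzero function of exponential type that is bounded on $\mathbb R$ [11]. By Hadamard's theorem, $\rho(z)=e^{az+b}$. Unimodularity on both lines forces $a=0$. ∎

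For $\zeta\in\mathbb C$, put $w_\zeta=\sum_{k=0}^{K-1}\zeta^kX_k$.

***Corollary 4:*** *Add to the system of Theorem 2 four modulators (5) whose coefficient rows on $I_0$ are*
$$e^{\mu s}(1,\zeta,\dots,\zeta^{K-1}),\qquad \mu\in\{0,\ i/2,\ 1,\ 1+i/2\}.$$
*The rate becomes $(2+5/K)R_{\rm Ny}$. If $w_\zeta\ne0$ almost everywhere on $\{X\neq0\}$, then $x$ is determined among all signals up to a constant phase. For each fixed $x$, this condition holds for all but countably many $\zeta$. For $\zeta=0$, it holds for every $x$ with values in $\{\operatorname{Re}z>0\}\cup\{0\}$.*

*Proof:* Let $y$ have the same samples as $x$. Theorem 2 gives $y=\varphi x$. The new branches supply the data of Lemma 3 for the restriction of $w_\zeta$ to $I_0$. Hence $\varphi w_\zeta=cw_\zeta$ for a unimodular constant $c$, and the condition gives $y=cx$.

A point $s\in I_0$ with $X(s)\ne0$ satisfies $w_\zeta(s)=0$ for at most $K-1$ values of $\zeta$. So the measures of the sets $\{s\in I_0: X(s)\ne0,\ w_\zeta(s)=0\}$ sum to at most $2\pi(K-1)$, and only countably many are positive.

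Finally, $w_0(s)=\sum_jx(s+2\pi j)$. Under the half-plane assumption, this sum vanishes only if all its terms do. ∎

We now turn to lower bounds. The first uses the familiar conjugation ambiguity and shows that the constant $2$ in Theorem 2 is optimal.

***Theorem 5:*** *No sampling system (1) with $R<2R_{\rm Ny}$ determines the modulus.*

*Proof:* With $\beta=1$, the assumption reads $\pi M<T$. Let $J(s)=\mathbb T\cap(s+2\pi\mathbb Z)$. Since
$$\int_0^\pi\big(\#J(s)+\#J(-s)\big)\,ds=T,$$
the integrand exceeds $M$ on a set $E\subset(0,\pi)$ of positive measure. For $s\in E$, consider the equations
$$\sum_{t\in J(s)}p^{(m)}(t)\,u(t)=\sum_{t\in J(-s)}\overline{p^{(m)}(t)}\;\overline{u(t)},\qquad m=1,\dots,M .$$
They are linear and homogeneous in the unknowns $u(t)$, $t\in J(s)$, and $\overline{u(t)}$, $t\in J(-s)$. There are more than $M$ unknowns. We choose a unit solution measurably in $s$, by normalizing the first nonzero column of the orthogonal projection onto the solution space. Setting $u=0$ at all other points gives a bounded signal $u\ne0$.

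The periodizations of $p^{(m)}u$ satisfy $w^{(m)}(-s)=\overline{w^{(m)}(s)}$. By (3), the numbers $U^{(m)}(n)=\widehat{p^{(m)}u}\,(n)$ are real. The two signals $x_\pm(t)=(1\pm ie^{it})u(t)$ therefore have the same samples
$$|U^{(m)}(n)\pm iU^{(m)}(n+1)|^2 .$$
But $|x_\pm(t)|^2=2(1\mp\sin t)|u(t)|^2$, so their moduli differ. ∎

The second bound shows that the modulators of [6] cannot approach this rate. We begin as in the finite-dimensional count of [3], with a signal $v$ that is invisible in about one third of the branches. Two further steps are needed. We reduce the infinitely many remaining equations to finitely many conditions on residues, and we move a solution so that it overlaps $v$ in time.

***Theorem 6:*** *If all modulators are finite exponential sums (2) and $R<3R_{\rm Ny}$, then the system (1) does not determine the modulus.*

*Proof:* *Step 1: Reduction.* The modulators $p^{(m)}(t)e^{ir\beta t}$, $0\le r<N$, sampled with spacing $N\beta$, give the same data as the original system. For large $N$, the integer $d=\lfloor N\beta T/2\pi\rfloor$ satisfies $NM\le3d-2$. After normalizing, and repeating branches if necessary, we may thus assume
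$$\beta=1,\qquad \mathbb T\supset I_0\cup\dots\cup I_{d-1},\qquad M=3d-2 .$$

Let $S$ be the finite set consisting of $1$, the frequencies $\lambda_k$ and their conjugates. Let $G\subset\mathbb C$ be the additive group generated by $S$. It is countable and invariant under conjugation. Choose real $\kappa_1,\kappa_2$ with
$$\kappa_1,\quad\kappa_2,\quad2(\kappa_1-\kappa_2)\ \notin G .$$
Write $\mathcal E_\kappa$ for the space of finite sums $\sum c_\gamma e^{i\gamma s}$ with frequencies $\gamma\in\kappa+G$.

*Step 2: Signals with rational samples.* Let $\kappa\in\{\kappa_1,\kappa_2\}$, $g=(g_0,\dots,g_{d-1})\in\mathcal E_\kappa^d$ and $l\in\mathbb Z$. Define a function $x_{g,l}$ on $\mathbb R$ by
$$x_{g,l}(t)=g_j(t-2\pi j)\quad\text{for }t\in I_{j+l},\ \ 0\le j<d,$$
and by zero elsewhere. Expand
$$\sum_{j=0}^{d-1}p^{(m)}(s+2\pi j)\,g_j(s)=\sum_{\gamma\in\kappa+G} b^{(m)}_\gamma e^{i\gamma s}. \tag{13}$$
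Integrating (13) against $e^{ins}$ over $I_l$ shows that the Fourier transform of $p^{(m)}x_{g,l}$ agrees on $\mathbb Z$ with
$$F^{(m)}_{g,l}(z)=\sum_\gamma b^{(m)}_\gamma\,e^{2\pi i\gamma l}\,\frac{e^{2\pi i\gamma}-1}{i(z+\gamma)}. \tag{14}$$
This rational function vanishes at infinity. Its poles are simple and lie in $-(\kappa+G)$, which contains no integer.

*Step 3: The signal $v$.* The ring $\mathcal E_0$ is an integral domain, so $d-1$ homogeneous linear equations in $d$ unknowns have a nonzero solution over it. Multiplying by $e^{i\kappa_1s}$, we find a nonzero $g\in\mathcal E_{\kappa_1}^d$ for which (13) vanishes for $m=1,\dots,d-1$.

Let $j_0$ and $j_1$ be the first and last indices with $g_j\neq0$. Both $x_{g,-j_0}$ and $x_{g,d-1-j_1}$ are supported in $\mathbb T$. The first does not vanish identically on $I_0$, and the second does not on $I_{d-1}$. A suitable linear combination $v$ therefore vanishes identically on neither end cell.

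On each cell, $v$ agrees with an element of $\mathcal E_{\kappa_1}$. By (14), $\widehat{p^{(m)}v}\,(n)=V^{(m)}(n)$ for rational functions $V^{(m)}$ that vanish at infinity, and $V^{(m)}=0$ for $m<d$. All their poles are simple and lie in a finite set $\Pi\subset-(\kappa_1+G)$, which we take invariant under conjugation.

*Step 4: A finite linear system.* Write $F^\sharp(z)=\overline{F(\bar z)}$. We seek $g^+,g^-\in\mathcal E_{\kappa_2}^d$, not both zero, such that
$$H^{(m)}_l:=F^{(m)}_{g^+,-l}\,\big(V^{(m)}\big)^\sharp+\big(F^{(m)}_{g^-,l}\big)^\sharp\,V^{(m)}=0 \tag{15}$$
for $d\le m\le3d-2$ and $0\le l<d$. Let
$$\Phi_L=\Big\{\sum_{\sigma\in S}n_\sigma\sigma:\ n_\sigma\in\mathbb Z,\ |n_\sigma|\le L\Big\},$$
and restrict the frequencies of $g^\pm$ to $\kappa_2+\Phi_L$. Then (15) is complex linear in the coefficients of $g^+$ and the conjugated coefficients of $g^-$. These are $2d\,|\Phi_L|$ unknowns.

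The set $\Phi_{L+1}$ contains $\Phi_L+S$ and is invariant under conjugation. So the poles of $H^{(m)}_l$ lie in $\Pi$ and in $-(\kappa_2+\Phi_{L+1})$. These two sets are disjoint, hence all poles are simple. Since $H^{(m)}_l$ vanishes at infinity, it is zero as soon as its residues are.

By (14), at a point $-\gamma$ with $\gamma\in\kappa_2+G$, the residues of both terms in (15) depend on $l$ through the same factor $e^{-2\pi i\gamma l}$. At these points it suffices to treat $l=0$. The number of linear conditions is therefore at most
$$(2d-1)\big(|\Phi_{L+1}|+d\,|\Pi|\big).$$
Now $2L+1\le|\Phi_L|\le(2L+1)^{|S|}$, which implies $\liminf_{L\to\infty}|\Phi_{L+1}|/|\Phi_L|=1$. For a suitable large $L$ there are fewer conditions than unknowns, and (15) has a nonzero solution.

*Step 5: The ambiguous pair.* As $l$ increases from $0$, the support of $u_+=x_{g^+,-l}$ moves to the left and that of $u_-=x_{g^-,l}$ moves to the right. Take the first $l\geq0$ at which $u_+\not\equiv0$ on $I_0$ or $u_-\not\equiv0$ on $I_{d-1}$. Then $l<d$, and both functions are still supported in $\mathbb T$.

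For at least one $c\in\{1,i\}$, the signal $u=cu_++\bar cu_-$ does not vanish identically on that end cell. For $m\ge d$ and $n\in\mathbb Z$, (15) gives
$$\operatorname{Re}\Big(\widehat{p^{(m)}u}\,(n)\,\overline{V^{(m)}(n)}\Big)=\operatorname{Re}\big(c\,H^{(m)}_l(n)\big)=0 .$$
For $m<d$ the left side is zero because $V^{(m)}=0$. Thus $u+v$ and $u-v$ have the same samples.

On the end cell in question, $u\bar v$ is a nonzero exponential sum with frequencies in $\kappa_2-\kappa_1+G$. Its conjugate has frequencies in $\kappa_1-\kappa_2+G$. These cosets are disjoint, and distinct exponentials are linearly independent on every interval. Hence
$$|u+v|^2-|u-v|^2=2(u\bar v+\bar uv)$$
is a nonzero analytic function on this cell, and the two moduli differ. ∎

## V. Discussion and Outlook

With $K$ carriers, the scheme of [6] uses $K^2$ branches and attains its lowest rate, $4R_{\rm Ny}$, at $K=2$. The system of Sec. III uses $2K+1$ branches, and its rate
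$$R(K)=\frac{2K+1}{K}\,R_{\rm Ny}$$
decreases with $K$. By Theorems 2 and 5, the infimum of the rates at which a system (1) determines the modulus is exactly $2R_{\rm Ny}$.

For finite exponential sums, the infimum lies between $3R_{\rm Ny}$ and $4R_{\rm Ny}$, both for the modulus and for recovery of all signals up to a constant phase. The lower bound is Theorem 6. The upper bound is Lemma 3 after rescaling. In particular, for $K\ge2$, Theorem 2 fails for every truncation of our modulators to finite sums.

Formula (12) has no counterpart in $\mathbb C^N$ for $N>M$. With $M$ masks and the discrete Fourier transform, the numbers $|x_t|^2$ enter only the $M$ autocorrelations at lag zero, so they cannot all be linear functions of the intensities. The continuous problem is different because its lags accumulate at zero. The price is that the weights $\varepsilon_\ell^{-2}$ grow very fast. Theorem 2 concerns exact data, and we claim no robustness to noise.

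Exchanging time and frequency gives a statement about filter banks. The uniformly sampled output magnitudes of $2K+1$ filters, at a total rate $R(K)$, determine the energy spectrum of every bandlimited signal of finite energy. No total rate below $2R_{\rm Ny}$ suffices for this.

Two questions are not settled here. We do not know whether the modulus can be determined at exactly $2R_{\rm Ny}$. Nor do we know whether a single system (1) with $R<4R_{\rm Ny}$ can recover all signals up to a constant phase, since Corollary 4 removes the periodic factor only under its nonvanishing condition.
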